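# Global Optimization with Eigenvalue Constraints at a Cost Set by the Local Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing a linear function subject to a constraint on the smallest eigenvalue of an $n\times n$ Hermitian matrix is a non-convex problem, and general global methods are exponential in the number $d$ of parameters. We show that, when the matrix is quadratic in the parameters and the feasible set is bounded, $d$ can be replaced in the exponent by a local quantity. This is a bound $\tau\ge1$ on the trace of the projected Jacobian of Mengi's support based iteration at one global maximizer.

If the support ball at that maximizer has radius at least $\varepsilon$, a randomized algorithm finds a feasible, globally $\varepsilon$-optimal point by solving $(nd/\varepsilon)^{O(\tau)}$ convex or linear algebra subproblems. Under the randomized exponential time hypothesis, the exponent cannot be $o(\tau)$. If moreover the Jacobian has norm at most a fixed $\rho<1$, then $(nd)^{O(\tau)}\log^3(2/\varepsilon)/r_0$ subproblems suffice, where $r_0\ge\varepsilon$ is a lower bound on the radius. There are at most $(nd)^{O(\tau)}$ maximizers of this last kind. Neither a simple eigenvalue nor a spectral gap is assumed. We apply the results to the joint numerical radius and to rank-one approximation of tensors.

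## 1 Introduction

Let $\mathcal A:\mathbb R^d\to\mathbb C^{n\times n}$, $d\ge2$, be a Hermitian matrix polynomial of degree at most two. We study the problem
$$
\text{maximize}\quad c^T\omega\qquad\text{subject to}\quad\lambda_{\min}(\mathcal A(\omega))\le0,\tag{1}
$$
where $c\neq0$ and the feasible set $\mathcal F$ is nonempty and lies in a known ball. Let $\gamma>0$ bound the largest eigenvalue of the block matrix $\nabla^2\mathcal A=[\partial_i\partial_j\mathcal A]$.

Mengi [1] showed that $\lambda_{\min}(\mathcal A(\omega))$ lies below quadratic support functions of curvature $\gamma$. His algorithm repeatedly maximizes $c^T\omega$ over the ball on which the current support function is non-positive. Near a maximizer with a simple eigenvalue and a nonzero gradient, this is a fixed point iteration with projected Jacobian
$$
J=I-\mathcal H_V/\gamma .
$$
Here $\mathcal H_V$ is the Hessian of the eigenvalue restricted to $c^\perp$. The asymptotic error ratio is at most $\|J\|$ [1, Theorem 4.5]. The method is local, and [1] closes by asking how to obtain global convergence.

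We show that the same matrix $J$ governs the cost of solving (1) globally. It is only needed at one global maximizer, and nothing is assumed about the other local maximizers.

By a change of coordinates and a scaling of $\mathcal A$, we arrange that
$$
\gamma=2,\qquad \mathcal F\subseteq\{\|\omega\|\le1\},\qquad \omega=(y,x)\in\mathbb R\times\mathbb R^m,\quad m=d-1,\qquad c^T\omega=y .
$$
An *optimal pair* consists of a global maximizer $\omega_*=(y_*,x_*)$ and a unit vector $v$ in the kernel of $\mathcal A_*:=\mathcal A(\omega_*)$. For $h\in\mathbb R^m$, let $\partial_h$ be the derivative in the direction $(0,h)$, and put $w_h:=\partial_h\mathcal A(\omega_*)v$. We define a real symmetric matrix $J$ and a number $r$ by
$$
h^TJh:=\|h\|^2-\tfrac12v^*(\partial_h^2\mathcal A)v+w_h^*\mathcal A_*^\dagger w_h,\qquad r:=\tfrac12v^*\partial_y\mathcal A(\omega_*)v .\tag{2}
$$
When the eigenvalue is simple, the derivative formulas in [1, Lemma 2.1] show that $J$ is the projected Jacobian above and $r$ is the radius of the support ball at $\omega_*$. Definition (2) also covers multiple eigenvalues. In all cases $0\preceq J\preceq I$, so $\operatorname{tr}J\le d-1$.

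We measure cost in *subproblems*. A subproblem is a matrix factorization, a Hermitian eigenvalue problem or a semidefinite program, of size polynomial in $n$ and $d$. We treat subproblems as solved exactly.

**Theorem 1.1.** *Let $\tau\ge1$ and $0<\varepsilon\le r_0$. Suppose that some optimal pair satisfies $\operatorname{tr}J\le\tau$ and $r\ge r_0$.*

**(a)** *Given $\tau,r_0,\varepsilon$, the algorithm of Section 2 returns, with probability at least $3/4$, a feasible $\omega$ with $c^T\omega\ge y_*-\varepsilon$. It solves at most $(nd/\varepsilon)^{C\tau}$ subproblems, where $C$ is an absolute constant.*

**(b)** *If this pair also satisfies $\|J\|\le\rho$ for a given $\rho<1$, the same is achieved with at most $r_0^{-1}(nd)^{C_\rho\tau}\log^3(2/\varepsilon)$ subproblems, where $C_\rho$ depends only on $\rho$.*

**(c)** *For $\rho<1$, at most $(nd)^{C_\rho\tau}$ global maximizers belong to an optimal pair with $\operatorname{tr}J\le\tau$, $\|J\|\le\rho$ and $r>0$.*

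For instance, if $\operatorname{tr}J\le1/2$ at a global maximizer, the number of subproblems is polynomial in $n$, $d$, $1/r_0$ and $\log(1/\varepsilon)$.

Global methods based on support functions [2] or subspace projections [3] are intended for a few parameters. Methods of real algebraic geometry solve (1) in $n^{O(d)}$ arithmetic operations [4]. For unrestricted $d$ the problem contains the spectral norm of a tensor, which is NP-hard [5]. Approximation schemes for such norms [6, 7, 8] measure the error against a larger norm of the whole input, and their exponents grow polynomially in $1/\varepsilon$. In Theorem 1.1 the hypothesis concerns a single point, and the exponent depends on neither $d$ nor $\varepsilon$.

Our proof draws on several known ideas. Extracting an optimizer from a convex relaxation by a Gaussian vector, with inverse polynomial probability, is familiar from tensor decomposition [9]. Our counting argument is related to Nayak's entropy bound for quantum encodings [10], to conditioning arguments for semidefinite hierarchies [11], and to Eldan's use of Gaussian width and Gaussian tilts [12]. The new step is a packing bound for near-optimal points that depends on $\operatorname{tr}J$ and holds across all length scales at once.

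Section 2 derives the algorithm, and Section 3 proves the packing bound. Theorem 1.1 is proved in Section 4. Section 5 shows that the exponent in part (a) has the right order. Section 6 treats the joint numerical radius and tensors.

## 2 Derivation of the Algorithm

We first collect the consequences of global optimality.

**Lemma 2.1.** *We have $\mathcal A(y,x)\succeq0$ whenever $y\ge y_*$, and $0\preceq\partial_u^2\mathcal A\preceq2I$ for every unit $u\in\mathbb R^d$. For every optimal pair, $w_h$ lies in the range of $\mathcal A_*$, $0\preceq J\preceq I$, $0\le r\le1$, and*
$$
\lambda_{\min}(\mathcal A(\omega))\le v^*\mathcal A(\omega)v\le2r(y-y_*)+\|\omega-\omega_*\|^2\qquad\forall\omega .\tag{3}
$$

*Proof.* The matrix $\mathcal A$ is positive definite outside the bounded set $\mathcal F$. Together with continuity and $\gamma=2$, this gives the first two claims.

Since $\mathcal A(y_*,x_*+sh)\succeq0$ for both signs of $s$, the compression of $\partial_h\mathcal A(\omega_*)$ to $\ker\mathcal A_*$ vanishes. Hence $w_h\perp\ker\mathcal A_*$. The quadratic form of $\mathcal A(y_*,x_*+sh)$ at $v-s\mathcal A_*^\dagger w_h$ equals $s^2h^T(I-J)h+O(s^3)$, so $J\preceq I$. The bound $J\succeq0$ is clear from (2).

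Taylor's formula gives (3), and positivity for $y>y_*$ gives $r\ge0$. By (3), $\mathcal F$ contains a ball of radius $r$, so $r\le1$. ∎

The algorithm searches one hyperplane $y=\text{const}$ at a time. Since $\nabla^2\mathcal A\preceq2I$, we can factor
$$
I-\tfrac12[\partial_{x_i}\partial_{x_j}\mathcal A]_{i,j=1}^m=[E_i^*E_j]_{i,j=1}^m,\qquad E_i\in\mathbb C^{nm\times n}.
$$
Put $E(x):=\sum_ix_iE_i$. Then $E(h)^*E(h)=\|h\|^2I-\frac12\partial_h^2\mathcal A$, so $\|E(h)\|\le\|h\|$.

Given a level $y$ and a tolerance $\Delta>0$, define the *slice*
$$
B(x):=\begin{bmatrix}\mathcal A(y,x)&0\\0&\|x\|^2I\end{bmatrix}+\Gamma(x)^*\Gamma(x),\qquad\Gamma(x):=[\,E(x)\;\;\Delta^{-1}I\,].\tag{4}
$$
It has size $N:=nd$ and the form
$$
B(x)=\|x\|^2I-2\textstyle\sum_ix_iY_i+B(0)\tag{5}
$$
with Hermitian $Y_i$. If $y\ge y_*$, then $B(x)\succeq0$ for all $x$. In the lemmas below and throughout Section 3, $B$ has the form (5) and is positive semidefinite on $\mathbb R^m$.

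Write $Y_i^a:=Y_i-a_iI$ and $Y_h^a:=\sum_ih_iY_i^a$, so that
$$
B(a+h)=B(a)-2Y_h^a+\|h\|^2I .\tag{6}
$$
We use $\langle U,V\rangle:=\operatorname{Re}\operatorname{tr}U^*V$, and $\|V\|_M:=\langle V,MV\rangle^{1/2}$ for $M\succeq0$. Expressions such as $\langle V,Y^aV\rangle$ and $\operatorname{tr}\sigma Y^a$ denote vectors in $\mathbb R^m$. Positivity of (6) for all $h$ gives
$$
\|\langle V,Y^aV\rangle\|\le\|V\|_F\|V\|_{B(a)},\qquad\|V\|_{B(a+h)}\le\|V\|_{B(a)}+\|h\|\,\|V\|_F .\tag{7}
$$

A *state* is a matrix $\sigma\succeq0$ of trace one. Each state gives a quadratic support function $x\mapsto\operatorname{tr}\sigma B(x)$ for $\lambda_{\min}(B(x))$, centered at $\operatorname{tr}\sigma Y$. We search among those support functions whose Jacobian, regularized at a scale $t>0$, is small. Define the symmetric matrix $K(\sigma,a,t)$ by
$$
h^TK(\sigma,a,t)h:=4\operatorname{tr}\big[\sigma\,Y_h^a(B(a)+t^2I)^{-1}Y_h^a\big].
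$$
Let $\mathcal S(a,t,\tau,\rho)$ be the set of states such that
$$
\operatorname{tr}\sigma B(a)\le t^2,\qquad\operatorname{tr}K(\sigma,a,t)\le\tau,\qquad K(\sigma,a,t)\preceq\rho I .
$$
We always take $\tau\ge1$. When $\rho=\infty$ the last condition is dropped, and we write $\mathcal S(a,t,\tau)$. The point $a$ is *$(t,\tau,\rho)$-admissible* if this set is nonempty. As $K$ is linear in $\sigma$, the set is convex, and admissibility is a semidefinite feasibility problem.

**Lemma 2.2 (Change of Center).** *Let $\sigma\in\mathcal S(x,t,\tau)$ and $0<\eta\le1/2$. If $t\le\eta T$ and $\|a-x\|\le\eta T$, then $\sigma\in\mathcal S(a,T,6\tau)$. If also $\eta\le1/100$ and $K(\sigma,x,t)\preceq\rho I$ with $\rho\le1$, then $K(\sigma,a,T)\preceq(\rho+9\eta)I$.*

*Proof.* Write $\sigma=VV^*$ and $e=a-x$. By (7), $\|V\|_{B(a)}\le2\eta T\le T$. By (6),
$$
B(a)=(1-\eta)B(x)+\eta B(x+e/\eta)-(\eta^{-1}-1)\|e\|^2I .
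$$
Hence $B(a)+T^2I\succeq(1-\eta)(B(x)+t^2I)$. Since $Y_h^aV=Y_h^xV-(h^Te)V$, we obtain
$$
\sqrt{h^TK(\sigma,a,T)h}\le(1-\eta)^{-1/2}\sqrt{h^TK(\sigma,x,t)h}+2|h^Te|/T .
$$
Summing squares over an orthonormal basis gives $\operatorname{tr}K(\sigma,a,T)\le(\sqrt{2\tau}+1)^2\le6\tau$. Under the additional hypotheses, $\|K(\sigma,a,T)\|\le(\sqrt\rho+4\eta)^2\le\rho+9\eta$. ∎

The next lemma links admissibility to the Jacobian of the support based iteration.

**Lemma 2.3.** *Take an optimal pair with $\operatorname{tr}J\le\tau$ and $\|J\|\le\rho\le1$. Let $0<\Delta\le r/d$, $\;y_*\le y\le y_*+\Delta$ and $0<\eta\le1/100$. Then $x_*$ is $(t,2\tau,\rho+9\eta)$-admissible for the slice (4) whenever $t\ge\sqrt{r\Delta}/\eta$.*

*Proof.* Let $V:=(v,\,-\Delta E(x_*)v)$ and $\Gamma:=\Gamma(x_*)$, so that $\Gamma V=0$. We take $\sigma=VV^*/\|V\|^2$. As $\|V\|\ge1$, it is enough to prove the bounds for $VV^*$. By (3),
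$$
V^*B(x_*)V\le2r\Delta+2\Delta^2\le t^2 .
$$

Polarization and Lemma 2.1 give $\|\partial_y\partial_h\mathcal A\|\le\|h\|$. Differentiating (4) therefore yields
$$
-2Y_h^{x_*}V=(w_h,0)+\Gamma^*E(h)v+e_h,\qquad\|e_h\|\le3\Delta\|h\| .\tag{8}
$$

The function $\mathcal A(y,x_*)-y^2I$ is concave in $y$. Applying this between $y_*$ and $y_*+(y-y_*)/\eta$ gives $\mathcal A(y,x_*)\succeq(1-\eta)\mathcal A_*-(\Delta^2/\eta)I$. Thus
$$
B(x_*)+t^2I\succeq(1-\eta)W,\qquad W:=\operatorname{diag}(\mathcal A_*,0)+\Gamma^*\Gamma .
$$

By (2), $h^TJh=w_h^*\mathcal A_*^\dagger w_h+\|E(h)v\|^2$. Since $w_h$ is in the range of $\mathcal A_*$, the Cauchy–Schwarz inequality gives, for every $u$,
$$
\big|u^*[(w_h,0)+\Gamma^*E(h)v]\big|\le\|u\|_W\sqrt{h^TJh}.
$$
Together with (8), this shows
$$
\sqrt{h^TK(\sigma,x_*,t)h}\le(1-\eta)^{-1/2}\sqrt{h^TJh}+3\Delta\|h\|/t .
$$
Finally $\Delta\sqrt m/t\le\eta$. Hence $\operatorname{tr}K\le(1+4\eta)^2\tau\le2\tau$ and $\|K\|\le(\sqrt\rho+4\eta)^2\le\rho+9\eta$. ∎

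Next we need a way to generate trial points. Given $a,T,\tau$, put
$$
M:=B(a)+T^2I+\frac{4T^2}{\tau}\sum_iY_i^a(B(a)+T^2I)^{-1}Y_i^a,\qquad X_i:=M^{-1/2}Y_i^aM^{-1/2}.
$$
The definitions and $M^{-1}\preceq(B(a)+T^2I)^{-1}$ imply
$$
\sum_iX_i^2\preceq\frac{\tau}{4T^2}I,\qquad\operatorname{tr}\sigma M\le3T^2\quad\forall\sigma\in\mathcal S(a,T,\tau).\tag{9}
$$
Define the compact convex set
$$
\mathcal K(a,T,\tau):=\{\operatorname{tr}\sigma Y^a\;:\;\sigma\succeq0,\ \operatorname{tr}\sigma M\le3T^2\}\subset\mathbb R^m .
$$
Throughout, $g$ denotes a standard Gaussian vector in $\mathbb R^m$.

**Lemma 2.4 (Sampling).** *Let $0<\beta<1$ and $s:=\beta^2T/(6\sqrt{\tau\log2N})$. Let $\hat z$ be the Euclidean projection of $sg$ onto $\mathcal K(a,T,\tau)$. For every $\sigma\in\mathcal S(a,T,\tau)$,*
$$
\Pr\big(\|\hat z-\operatorname{tr}\sigma Y^a\|\le\beta T\big)\ge\tfrac14(2N)^{-36\tau/\beta^4}.
$$

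*Proof.* We use (9) and the bound $\mathbb E\|\sum_ig_iX_i\|\le(2\|\sum_iX_i^2\|\log2N)^{1/2}$ from [13, Chapter 4]. They give
$$
\mathbb E\max_{z'\in\mathcal K}g^Tz'\le3T^2\,\mathbb E\Big\|\sum_ig_iX_i\Big\|\le3T\sqrt{\tau\log2N}.
$$
The point $z:=\operatorname{tr}\sigma Y^a$ lies in $\mathcal K$, and $\|z\|\le T$ by (7).

Let $\tilde z$ be the projection of the shifted point $z+sg$. The optimality condition for a projection gives $\|\tilde z-z\|^2\le s\,g^T(\tilde z-z)$. Hence $\mathbb E\|\tilde z-z\|^2\le\beta^2T^2/2$, and $\|\tilde z-z\|\le\beta T$ with probability at least $1/2$.

The density of the law of $z+sg$ with respect to that of $sg$ has second moment $e^{\|z\|^2/s^2}$. By the Cauchy–Schwarz inequality, the same event for $sg$ has probability at least $\frac14e^{-T^2/s^2}$. ∎

We can now state the algorithm. Its two variants correspond to parts (a) and (b) of Theorem 1.1. In both, $\tau':=12\tau$ and $k:=3\tau'\theta^{-7}$.

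| variant | $\eta$ | $\rho'$ | $\theta$ | list limit at scale $T$ |
|---|---|---|---|---|
| (a) | $1/100$ | $\infty$ | $10^{-4}$ | $(4N/T)^k$ |
| (b) | $(1-\rho)/100$ | $(1+\rho)/2$ | $10^{-4}(1-\rho')^2$ | $2N^k$ |

The remaining constants are
$$
\Lambda:=\frac2\theta+1,\qquad\beta:=\frac{\eta}{8\Lambda},\qquad b:=\Big\lceil\frac{4\Lambda}{\eta^2}\Big\rceil^2,\qquad\ell:=\Big\lceil\log_2\frac{2db^2}{\varepsilon}\Big\rceil .
$$

**Search$(y,\Delta)$.** Form the slice (4) and set $\mathcal L_1:=\{0\}$. For $T=\frac12,\frac14,\dots$ with $T\ge\Delta$, do the following.

1. For each $a\in\mathcal L_{2T}$, draw $\lceil4(2N)^{36\tau'/\beta^4}\log(4\ell^2)\rceil$ independent trial points $a+\hat z$, using Lemma 2.4 with parameters $(a,4\Lambda T,\tau',\beta)$.
2. Retain the trial points that have norm at most $2$ and are $(T,\tau',\rho')$-admissible.
3. Let $\mathcal L_T$ be a maximal subset of these with pairwise distances at least $2T/\theta$.

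Abandon the call if a list exceeds its limit, or if some $B(a)$ encountered is not positive semidefinite. Otherwise, test $(y-b\Delta,x)$ for feasibility in (1), for every $x$ in every list.

**Main loop.** Let $\bar y$ denote the largest objective value among the feasible points found so far.

1. Set $\Delta:=r_0/(db^2)$. Call Search$(i\Delta,\Delta)$ for all integers $|i|\le\lceil1/\Delta\rceil$. Stop if no feasible point is found.
2. While $b\Delta>\varepsilon$, halve $\Delta$ and call Search at the levels $\bar y+i\Delta$, $i=0,\dots,2b$. Here $\bar y$ is taken at the start of the round.
3. Return the best feasible point.

## 3 Counting Admissible Points

Lemma 2.4 alone would allow the lists to grow by a factor $N^{O(\tau)}$ at every scale. The following theorem shows that this factor is paid only once.

**Theorem 3.1 (Packing).** *Let $\theta=10^{-4}$ if $\rho=\infty$, and $\theta=10^{-4}(1-\rho)^2$ if $\rho<1$. Put $k=3\tau\theta^{-7}$. Let $\mathcal X$ be a finite set of $(t,\tau,\rho)$-admissible points with pairwise distances at least $2t/\theta$.*

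**(i)** *If $\rho=\infty$, then $|\mathcal X|\le\big(N\max\{1,\operatorname{diam}\mathcal X/t\}\big)^k$.*

**(ii)** *If $\rho<1$, then $|\mathcal X|\le2N^k$.*

We use the entropy $S(\sigma)=-\operatorname{tr}\sigma\log\sigma$ and the relative entropy $D(\sigma\|\sigma_0)=\operatorname{tr}\sigma(\log\sigma-\log\sigma_0)$. For Hermitian $Z$ and an orthogonal projector $\Pi$,
$$
\operatorname{tr}\sigma Z\le D(\sigma\|\sigma_0)+\log\operatorname{tr}\sigma_0e^Z,\qquad\operatorname{tr}(\sigma-\sigma_0)\Pi\le\sqrt{D(\sigma\|\sigma_0)/2}.\tag{10}
$$
The first is the Gibbs variational principle combined with the Golden–Thompson inequality. The second is Pinsker's inequality; see [14].

We first refine the Gaussian estimate in Lemma 2.4, replacing $\log N$ by a relative entropy.

**Lemma 3.2.** *Given $a,T,\tau$ and $0<\theta<1$, there is a linear map $z$ from Hermitian matrices to $\mathbb R^m$ with the following properties.*

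**(i)** *$\|z(\sigma)-\operatorname{tr}\sigma Y^a\|\le3\theta T$ for all $\sigma\in\mathcal S(a,T,\tau)$.*

**(ii)** *If $\sigma_0$ is a fixed state and $\sigma\in\mathcal S(a,T,\tau)$ is random, possibly dependent on $g$, then*
$$
\mathbb E\,g^Tz(\sigma)\le\frac{4T}{\theta}\sqrt{\tau\,\big(1+\mathbb ED(\sigma\|\sigma_0)\big)}.
$$

*Proof.* Let $P$ be the spectral projector of $M$ for the eigenvalues at most $T^2/\theta^2$, and let $Q=I-P$. Define $z(\sigma):=\operatorname{tr}\sigma(Y^a-QY^aQ)$, and write $\sigma=VV^*$. By (7) and (9),
$$
\|\langle QV,Y^aQV\rangle\|\le\|QV\|_F\|QV\|_M\le(\theta/T)\|QV\|_M^2\le3\theta T .
$$
This proves (i).

For (ii), put $G_i:=M^{-1/2}Y_i^aP=X_iM^{1/2}P$ and $G:=\sum_ig_iG_i$. Then
$$
g^Tz(\sigma)=\langle(I+Q)V,\,Y_g^aPV\rangle\le\|(I+Q)V\|_M\|GV\|_F\le4T\sqrt{\operatorname{tr}\sigma G^*G}.\tag{11}
$$
By (9), both $\sum_iG_i^*G_i$ and $\sum_iG_iG_i^*$ have norm at most $\nu:=\tau/(4\theta^2)$.

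We recall a standard moment bound (cf. [15]). Wick's formula writes $\mathbb E(G^*G)^j$ as a sum over $(2j-1)!!$ pairings. In one such term, read the factors from right to left, and keep each open summation index in a separate tensor factor $\mathbb C^m$. A factor that opens a pair acts as a block column of the $G_i$ or the $G_i^*$. A factor that closes a pair acts as a block row. Each has norm at most $\sqrt\nu$.

Hence $\|\mathbb E(G^*G)^j\|\le(2j-1)!!\,\nu^j$, and summing the exponential series gives $\|\mathbb Ee^{G^*G/(4\nu)}\|\le\sqrt2$. By (10) and Jensen's inequality,
$$
\mathbb E\operatorname{tr}\sigma G^*G\le4\nu\,\big(1+\mathbb ED(\sigma\|\sigma_0)\big).
$$
Taking expectations in (11) completes the proof. ∎

The condition $\rho<1$ enters only through the next lemma. It says that an admissible state cannot lie almost entirely in the low eigenspace at a distant point.

**Lemma 3.3.** *Let $\sigma\in\mathcal S(x,t,\tau,\rho)$ with $\rho\le1$, and let $t\le u\le\delta:=\|a-x\|$. Let $\Pi$ be the spectral projector of $B(a)$ for the eigenvalues at most $u^2$. Then $\sqrt{\operatorname{tr}\sigma\Pi}\le\sqrt\rho+5u/\delta$.*

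*Proof.* Write $\sigma=VV^*$. We may assume $\Pi V\ne0$, and set $U:=\Pi V/\|\Pi V\|_F$. By (6) with $h=a-x$,
$$
\delta^2\|\Pi V\|_F=\langle U,B(a)V\rangle-\langle U,B(x)V\rangle+\langle U,2Y_h^xV\rangle .
$$
We have $\|B(a)U\|_F\le u^2$, and $\|U\|_{B(x)}\le u+\delta$ by (7). So the first two terms are at most $u^2$ and $(u+\delta)t$ in absolute value. The third is at most
$$
\|U\|_{B(x)+t^2I}\sqrt{h^TK(\sigma,x,t)h}\le(\delta+2u)\,\delta\sqrt\rho .
$$
Dividing by $\delta^2$ gives the claim. ∎

*Proof of Theorem 3.1.* Choose $\sigma_x\in\mathcal S(x,t,\tau,\rho)$ for each $x\in\mathcal X$. For a probability distribution $p$ on $\mathcal X$, let $H(p)$ be its Shannon entropy, and put
$$
\sigma_p:=\sum_xp_x\sigma_x,\qquad\chi(p):=S(\sigma_p)-\sum_xp_xS(\sigma_x)\in[0,\log N].
$$
Let $L(p):=\log\max\{1,\operatorname{diam}(\operatorname{supp}p)/t\}$ in case (i), and $L(p):=0$ in case (ii). The function
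$$
\Psi(p):=H(p)-k\chi(p)-kL(p)
$$
is upper semicontinuous, so it has a maximizer $p$. We will show that $\Psi(p)\le0$ in case (i) and $\Psi(p)\le\log2$ in case (ii). Comparison with the uniform distribution then proves the theorem.

*Step 1: a consequence of maximality.* Draw $x$ from $p$. Let $O$ be any random observation of $x$, with posterior distribution $p_O$, and put $\sigma_O:=\sigma_{p_O}$. Then $H(p)-\mathbb EH(p_O)$ is the mutual information $I(x;O)$. Also $\chi(p)-\mathbb E\chi(p_O)=\mathbb ED(\sigma_O\|\sigma_p)$. So $\Psi(p)\ge\mathbb E\Psi(p_O)$ reads
$$
I(x;O)\ge k\,\mathbb ED(\sigma_O\|\sigma_p)+k\,\mathbb E[L(p)-L(p_O)].\tag{12}
$$
Both terms on the right are non-negative.

*Step 2: an observation that locates $x$.* Suppose that a closed ball with center $a$ and radius $R\ge t/\theta$ has $p$-mass at least $1/2$. Let $\mathbb E'$ denote expectation conditional on $x$ lying in this ball.

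For such $x$, Lemma 2.2 gives $\sigma_x\in\mathcal S(a,2R,6\tau)$. Let $z$ be the map of Lemma 3.2 for this set, and put $z_x:=z(\sigma_x)$. By (7), $\|\operatorname{tr}\sigma_xY^x\|\le t$. Hence
$$
\|a+z_x-x\|\le7\theta R,\qquad\|z_x\|\le2R .
$$

Put $s:=\tau\theta^{-6}$. If $x$ is in the ball, we observe $O:=z_x+Rg/\sqrt s$, with $g$ independent of $x$. Otherwise we observe a fixed symbol. Comparing each Gaussian law with the centered one gives
$$
I(x;O)\le\log2+2s\le3s=k\theta .
$$
By (12), it follows that
$$
\mathbb E'D(\sigma_O\|\sigma_p)\le2\theta .\tag{13}
$$

When $x$ is in the ball, $\sigma_O\in\mathcal S(a,2R,6\tau)$ by convexity, and $\hat z:=z(\sigma_O)$ equals $\mathbb E[z_x\mid O]$ by linearity. The error $\hat z-z_x$ is orthogonal to functions of $O$, and $\mathbb E'g^Tz_x=0$. Therefore, by Lemma 3.2 and (13),
$$
\mathbb E'\|\hat z-z_x\|^2=\mathbb E'(O-z_x)^T(\hat z-z_x)=\frac R{\sqrt s}\,\mathbb E'g^T\hat z\le\frac R{\sqrt s}\cdot\frac{8R}\theta\sqrt{18\tau}\le36\theta^2R^2 .
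$$
So $\hat x:=a+\hat z$, which is a function of $O$, satisfies
$$
\big(\mathbb E'\|x-\hat x\|^2\big)^{1/2}\le13\theta R .\tag{14}
$$

*Step 3: case (i).* Suppose that $p$ is not a point mass. Apply Step 2 with $a\in\operatorname{supp}p$ and $R=\operatorname{diam}(\operatorname{supp}p)\ge2t/\theta$.

Append to $O$ the indicator of the event $\|x-\hat x\|\le R/8$. The mutual information of the enlarged observation is at most $k\theta+\log2$. By (14) the event has probability at least $1/2$. On it, the posterior support has diameter at most $R/4$, so $L$ drops by at least $\log4$.

Now (12) gives $k\theta+\log2\ge k\log2$, which is false. Hence $p$ is a point mass, and $\Psi(p)=0$.

*Step 4: case (ii).* Suppose that every atom of $p$ has mass less than $1/2$. Take a smallest closed ball of mass at least $1/2$, and let $R$ be its radius. It contains two points of $\mathcal X$, so $R\ge t/\theta$ and Step 2 applies.

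Let $\Pi$ be the spectral projector of $B(\hat x)$ for the eigenvalues at most $\theta R^2$. It is a function of $O$, so (7) and (14) give
$$
\mathbb E'\operatorname{tr}\sigma_O(I-\Pi)=\mathbb E'\operatorname{tr}\sigma_x(I-\Pi)\le\frac{\mathbb E'(t+\|x-\hat x\|)^2}{\theta R^2}\le196\,\theta .
$$

By the minimality of $R$, at least half of the mass of $p$ lies farther than $R/2$ from $\hat x$. For each such point $x'$, Lemma 3.3 gives
$$
\operatorname{tr}\sigma_{x'}\Pi\le(\sqrt\rho+10\sqrt\theta)^2\le(1+\rho)/2 .
$$
Thus $\operatorname{tr}\sigma_p\Pi\le1-(1-\rho)/4$. Using (10) and (13),
$$
\frac{1-\rho}4-196\,\theta\le\mathbb E'\operatorname{tr}(\sigma_O-\sigma_p)\Pi\le\sqrt\theta .
$$
This contradicts $\theta=10^{-4}(1-\rho)^2$.

Hence $p_x\ge1/2$ for some $x$. If $p_x=1$, then $\Psi(p)=0$. Otherwise $p$ can be moved both towards and away from the point mass at $x$, so the derivative of $\Psi$ in that direction vanishes. This derivative is
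$$
-\log p_x-H(p)-k\,[D(\sigma_x\|\sigma_p)-\chi(p)].
$$
Consequently $\Psi(p)=-\log p_x-kD(\sigma_x\|\sigma_p)\le\log2$. ∎

## 4 Global Convergence and Cost

We first analyze one call at a level just above the optimum.

**Lemma 4.1.** *Assume the hypotheses of Theorem 1.1(a) or (b), and use the corresponding variant. Let $\varepsilon/(2db^2)\le\Delta\le r_0/(db^2)$ and $y_*\le y\le y_*+\Delta$. With probability at least $1-1/(4\ell)$, Search$(y,\Delta)$ finds a feasible point of value at least $y_*-b\Delta$.*

*Proof.* Since $y\ge y_*$, the slice is positive semidefinite. By Theorem 3.1 no list exceeds its limit, so the call is not abandoned.

Put $t_*:=\sqrt{r\Delta}/\eta$. Lemma 2.3 provides $\sigma_*\in\mathcal S(x_*,t_*,2\tau)$. In variant (b) it also satisfies $K(\sigma_*,x_*,t_*)\preceq(\rho+9\eta)I$.

Call a scale $T$ *good* if $\mathcal L_T$ contains a point within $\Lambda T$ of $x_*$. The scale $1$ is good. Suppose that $2T$ is good, with witness $a$, and that $T\ge2t_*/\eta$. This inequality implies $T\ge\Delta$, so the scale $T$ is processed.

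By Lemma 2.2, $\sigma_*\in\mathcal S(a,4\Lambda T,\tau')$. By Lemma 2.4, except with conditional probability $1/(4\ell^2)$, some trial point lies within $4\beta\Lambda T=\eta T/2$ of $\operatorname{tr}\sigma_*Y$. By (7),
$$
\|\operatorname{tr}\sigma_*Y-x_*\|\le t_*\le\eta T/2 ,
$$
so this trial point is within $\eta T$ of $x_*$. By Lemma 2.2 it is $(T,\tau',\rho')$-admissible; in variant (b) we use $\rho+18\eta\le\rho'$. It is therefore retained. By maximality, $\mathcal L_T$ contains a point within $2T/\theta$ of it, so $T$ is good.

There are at most $\ell$ such steps. With probability at least $1-1/(4\ell)$, some good scale therefore satisfies $T<4t_*/\eta$. Its witness $x$ obeys $\|x-x_*\|^2\le br\Delta$. By (3),
$$
\lambda_{\min}(\mathcal A(y-b\Delta,x))\le-2r(b-1)\Delta+b^2\Delta^2+br\Delta\le(3-b)r\Delta\le0 .
$$
This point is feasible, and its value is at least $y_*-b\Delta$. ∎

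*Proof of Theorem 1.1.* The first round of the main loop contains a level in $[y_*,y_*+\Delta]$. If a round ends with $\bar y\ge y_*-b\Delta$, then after $\Delta$ is halved we have $y_*-2b\Delta\le\bar y\le y_*$. So the next round contains such a level as well.

There are at most $\ell$ rounds, and $\Delta\ge\varepsilon/(2db^2)$ throughout. By Lemma 4.1, all rounds succeed with probability at least $3/4$. The returned point is then feasible and has value at least $y_*-\varepsilon$.

The algorithm makes $O(db^2/r_0+b\ell)$ calls, each with at most $\ell$ scales. At each scale the number of subproblems is at most a constant times the list limit times $(2N)^{36\tau'/\beta^4}\log(4\ell^2)$. The numbers $\theta,\beta,b$ are absolute in variant (a) and depend only on $\rho$ in variant (b). Since $N=nd\ge2$, the bounds in (a) and (b) follow.

For (c), take finitely many maximizers of the stated kind, and the slice at $y=y_*$. Put $\eta=(1-\rho)/100$. For all small $\Delta$, Lemma 2.3 shows that they are $(\sqrt\Delta/\eta,\,2\tau,\,(1+\rho)/2)$-admissible. For small $\Delta$ they also meet the separation condition of Theorem 3.1. Part (ii) of that theorem bounds their number. ∎

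## 5 A Lower Bound on the Exponent

The randomized exponential time hypothesis states that, for some $\delta>0$, no randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\delta\nu})$. By the sparsification lemma [16] and the usual linear-size reduction, the same then holds for exactly-one 3-SAT. In that problem each clause must contain exactly one true literal. The proof below uses the familiar device of splitting the variables into groups, as in [17].

**Theorem 5.1.** *Assume the randomized exponential time hypothesis. There is no function $f(\tau)=o(\tau)$ such that, for each fixed $\tau$, the task in Theorem 1.1(a) can be solved on rational data in randomized time $O((nd/\varepsilon)^{f(\tau)})$ times a fixed polynomial in the input length.*

*Proof.* Fix an integer $\tau$. Split the $\nu$ variables of an exactly-one formula into $\tau$ groups, padded so that each has $Q=2^{\lceil\nu/\tau\rceil}$ assignments. Let the vector $s_{ij}$ record, for each clause, how many of its literals are made true by assignment $j$ of group $i$. The formula is satisfiable exactly when $\sum_is_{ij_i}=\mathbf 1$ for some $j_1,\dots,j_\tau$.

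For $x\in\mathbb R^\tau$, let $Z(x)$ map $u=(u_0,(u_{ij}))\in\mathbb C^{1+\tau Q}$ to
$$
\Big(\big((x_i-j/Q)u_{ij}\big)_{i,j},\quad\big(\textstyle\sum_ju_{ij}-u_0\big)_i,\quad\sum_{i,j}u_{ij}s_{ij}-u_0\mathbf 1\Big).
$$
Put $\mu=Q^{-3}$ and $\mathcal A(y,x):=Z(x)^*Z(x)+(y^2-\mu^2)I$. Then $\nabla^2\mathcal A\preceq2I$.

Suppose that $(y,x)$ is feasible, so that $|y|\le\mu$ and $\|Z(x)u\|\le\mu$ for some unit $u$. Let $j_i/Q$ be a grid point nearest to $x_i$. The first two blocks give
$$
\sum_{j\ne j_i}|u_{ij}|\le2/Q,\qquad|u_{ij_i}-u_0|\le3/Q .
$$
Hence $|u_0|^2=1/(\tau+1)+o(1)$ as $\nu\to\infty$. The third block then shows that the integer vector $\sum_is_{ij_i}-\mathbf 1$ has entries $o(1)$. For large $\nu$ it vanishes, so the formula is satisfiable. The first block also gives $|x_i|\le2$.

Conversely, a satisfying assignment makes $Z(x)$ rank deficient at $x_i=j_i/Q$. In that case $y_*=\mu$ and $r=\mu$. Moreover $\operatorname{tr}J\le d-1=\tau$.

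Replace $\mathcal A(\omega)$ by $\mathcal A(R\omega)/R^2$ with $R=2\tau+1$, and take $\varepsilon=r_0=\mu/R$. Then $nd/\varepsilon=O(Q^4)$. Run the assumed algorithm up to its time bound, and check its output for feasibility. This decides the formula in time $O(2^{\nu(4f(\tau)+C')/\tau})$ for a constant $C'$ independent of $\tau$. For large $\tau$ this contradicts the hypothesis. ∎

## 6 Case Study: Joint Numerical Radius and Tensors

**Joint Numerical Radius:** For Hermitian $A_1,\dots,A_m\in\mathbb C^{n\times n}$, not all zero, put $A_x=\sum_ix_iA_i$ and
$$
w:=\max_{\|v\|=1}\big\|(v^*A_iv)_{i=1}^m\big\|=\max_{\|x\|=1}\lambda_{\max}(A_x).
$$
Scale so that $\|\sum_iA_i^2\|=1/4$. Then $1/(2\sqrt m)\le w\le1/2$. Consider (1) with
$$
\mathcal A(y,x)=(y^2+\|x\|^2)I-2A_x .
$$
The feasible set is the union of the balls through the origin with centers $(0,(v^*A_iv)_i)$. It lies in the unit ball, and $y_*=r=w$. Any feasible point with $y>0$ satisfies $\lambda_{\max}(A_{x/\|x\|})\ge y$.

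Let $v$ attain $w$, and let $\hat x=(v^*A_iv)_i/w$. Suppose that the second largest eigenvalue $\lambda_2$ of $A_{\hat x}$ is less than $w$. We have $\mathcal A_*=2w(wI-A_{\hat x})$, so (2) gives
$$
\operatorname{tr}J\le\frac{2\big(\sum_i\|A_iv\|^2-w^2\big)}{w(w-\lambda_2)}.\tag{15}
$$
Theorem 1.1 applies with $r_0=1/(2\sqrt m)$.

**Rank-One Approximation:** Let $\mathcal T\in\mathbb R^{n\times n\times n}$, $n\ge2$, be nonzero, with slices $T_i$. Take
$$
A_i=\begin{bmatrix}0&T_i\\T_i^T&0\end{bmatrix}.
$$
Then $w$ is the spectral norm of $\mathcal T$. Suppose that it is attained at unit vectors $(\hat x,u_1,u_2)$, so that $v=(u_1,u_2)/\sqrt2$.

The matrices $\mathcal T(\cdot,u_1,\cdot)$ and $\mathcal T(\cdot,\cdot,u_2)$ have norm $w$. Let $s_1,s_2$ be their stable ranks, that is, their squared Frobenius norms divided by $w^2$. Let $\kappa w$ be the second singular value of $\mathcal T(\hat x,\cdot,\cdot)$. The right-hand side of (15) equals $(s_1+s_2-2)/(1-\kappa)$, so Theorem 1.1 yields the following.

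**Corollary 6.1.** *Let $\tau\ge1$ and $0<\varepsilon<1$. Suppose that $\kappa<1$ and $(s_1+s_2-2)/(1-\kappa)\le\tau$ at one best rank-one approximation. Then unit vectors at which $\mathcal T$ has value at least $(1-\varepsilon)w$ can be found, with probability at least $3/4$, by solving $(n/\varepsilon)^{O(\tau)}$ subproblems. If the ratio is at most $1/2$, then $n^{O(1)}\log^3(2/\varepsilon)$ subproblems suffice.*

The hypothesis involves only three contractions of $\mathcal T$ at the optimum.

## 7 Conclusion

For quadratic matrix functions, the Jacobian that describes the local convergence of the support based iteration also bounds the cost of global optimization. Its trace takes the place of the number of parameters in the exponent. If its norm is bounded away from one, the cost is polylogarithmic in the accuracy, however close the eigenvalue is to being multiple.

These are complexity results. The constants in the exponents are very large, and the algorithm does not certify optimality unless valid bounds $\tau$ and $r_0$, and $\rho$ in variant (b), are known. The lower bound concerns part (a) only. We do not know whether the exponent in part (b) must grow linearly with $\tau$ when $\rho$ is fixed.
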